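\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Quartic variation of the semilinear stochastic heat equation:
asymptotic independence with respect to the unordered data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

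\begin{abstract}
We consider the stochastic heat equation on $\R$ with Lipschitz drift, additive
space-time white noise and zero initial value, observed at one point at the
times $i/N$, $1\le i\le N$. We prove that the renormalized quartic variation and
the associated viscosity estimator are asymptotically independent of the whole
unordered sample from which they are computed. We then determine how much of the
time stamps can be revealed. If the index $i$ of each observation is known modulo
$m$, the asymptotic independence holds if and only if $m/N^{3/4}\to0$, and the
two statistics are asymptotically determined by the revealed data if and only if
$m/N^{3/4}\to\infty$. If the index is located in one of $m$ intervals, the
asymptotic independence holds if and only if $m/N\to0$. For the linear equation
with indices known modulo $m$, the order $N^{3/4}$ is also the threshold for
locally uniform estimation of the viscosity at the rate $N^{-1/2}$.
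\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60F05, 60H07, 62G30.

\section{Introduction}

A sequence which satisfies a Central Limit Theorem (CLT) often becomes
independent of the randomness that generates it. The variant of the
Stein-Malliavin calculus developed in \cite{Pi} and \cite{Tu} quantifies this
fact. It compares the joint law of a random variable $X$ and a random vector
$\mathbf Y$ with the product of a Gaussian law and the law of $\mathbf Y$. An
application to spatial averages of stochastic partial differential equations is
given in \cite{TZ}.

C\^impean, Nachit and Tudor \cite{CNT} brought this point of view to statistics.
The viscosity $\theta$ of the stochastic heat equation can be estimated from the
observations $u(i/N,x)$, $1\le i\le N$, through their quartic variation (see
\cite{PT}, and also \cite{Sw} and \cite{BT} for limit theorems). In \cite{CNT}
it is asked whether the renormalized quartic variation $U_N$, and the error of
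the estimator, are asymptotically independent of these same observations.
Positive answers are given there for a deterministic subsample. Its size is
$o(N)$ for the linear equation and $O(N^\gamma)$, $\gamma<1$, for the semilinear
one when the test functions of the data are Lipschitz. For the Kolmogorov
distance, the equation is linear and the size is $o(\sqrt N)$.

One motivation given in \cite{CNT} is to know whether extreme measurements
affect the law of the estimator. But the maximum, the median and the other order
statistics are not functions of a small deterministic subsample. This leads to
the following question, which we have not found in the literature.
\begin{quote}
\emph{Suppose that all the $N$ measured values are revealed exactly, and that
only the times of measurement are hidden. Is the error of the estimator still
asymptotically independent of the data? If so, how much of the time stamps can
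be revealed as well?}
\end{quote}
A partial time stamp is a label attached to each observation, so it is described
by a deterministic partition of $\{1,\dots,N\}$. Let $\cS_N$ be the
$\sigma$-field generated by the unordered samples of the classes. For the
equation \eqref{spde} with any Lipschitz drift, and for every partition into
$m=o(N^{3/4})$ classes, we prove that
\begin{equation}\label{intro}
\E\sup_{t\in\R}\big|\mathbb P(U_N\le t\mid\cS_N)-\mathbb P(Z\le t)\big|
\longrightarrow0,
\end{equation}
where $Z$ is the Gaussian limit of $U_N$. The case $m=1$ answers the first
question. No regularity is required of the test functions of the data.

The exponent $3/4$ is optimal. For the residue classes modulo $m$, which model a
clock that wraps around, \eqref{intro} holds exactly when $m/N^{3/4}\to0$, and
$U_N$ is asymptotically $\cS_N$-measurable exactly when $m/N^{3/4}\to\infty$.
The ratio $N^{3/4}/m$ is the order of the number of observations with a given
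label which lie within one typical increment of a given value. For a partition
into $m$ intervals, which models a coarse clock, the exact condition for
\eqref{intro} is $m=o(N)$.

The method of \cite{Pi} and \cite{Tu} does not directly give \eqref{intro}. Given
$\cS_N$, only finitely many samples are possible, so there is no direction in
which to integrate by parts. We split off an i.i.d.\ Gaussian component from the
observations and show that shuffling hides the local polynomials in this
component which involve at least two sites. For this we borrow the ``privacy
blanket'' decomposition of Balle, Bell, Gasc\'on and Nissim \cite{BBGN}. A
one-site estimate of the same order as in our Lemma \ref{blanket} appears in the
work of Han and Niles-Weed \cite{HN} on permutation mixtures. Shuffling does not
hide sums of one-site terms, but we can cancel these at a negligible cost, because
the spectral density of the solution is unbounded at the origin. The converse
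statements rest on counting near coincidences between classes. Unlabeled
snapshots of independent Brownian particles raise related matching problems, see
\cite{CKKVZ} and \cite{KN}.

The paper is organized as follows. Section 2 presents the model and the Gaussian
structure of the linear solution. Section 3 proves the asymptotic independence,
first in the linear case and then in the semilinear case. Section 4 establishes
the thresholds, and Section 5 deals with the estimation of the viscosity. The
Appendix lists the standard tools that we use.

\section{Preliminaries}

\subsection{The equation and the quartic variation}

Let $\theta>0$, let $b:\R\to\R$ be globally Lipschitz and let $W$ be a
space-time white noise. We consider
\begin{equation}\label{spde}
\frac{\partial u}{\partial t}=\frac\theta2\Delta u+b(u)+\dot W
\quad\text{on }(0,\infty)\times\R,\qquad u(0,\cdot)=0.
\end{equation}
With $G(t,y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$, the mild solution is $u=u_0+v$, where
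\begin{align*}
u_0(t,y)&=\int_0^t\!\!\int_\R G(\theta(t-s),y-z)\,W(ds,dz),\\
v(t,y)&=\int_0^t\!\!\int_\R G(\theta(t-s),y-z)\,b(u(s,z))\,dz\,ds.
\end{align*}
It is unique and continuous, and its moments are bounded on $[0,1]\times\R$ (see
\cite{DS}). We fix $x\in\R$, put $t_i=i/N$ and define
\[
V_N=\sum_{i=1}^N\big(u(t_i,x)-u(t_{i-1},x)\big)^4,\qquad
U_N=\sqrt N\Big(V_N-\frac6{\pi\theta}\Big),\qquad
\widehat\theta_N=\frac6{\pi V_N}.
\]
We regard these statistics as functions on $C([0,1])$. On this space, $P$ is the
law of $u_0(\cdot,x)$ and $Q$ is the law of $u(\cdot,x)$. From now on,
expectations, variances and $L^p$ norms refer to the linear equation unless $Q$
is mentioned. The constants $c,C>0$ do not depend on $N$.

Set
\[
Y_i=(\pi\theta N/2)^{1/4}u(t_i,x),\qquad \xi_l=Y_l-Y_{l-1}.
\]
Under $P$ these variables are centered Gaussian, with (see e.g.\ \cite{Sw})
\begin{equation}\label{cov}
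\E[Y_iY_j]=\tfrac12\big(\sqrt{i+j}-\sqrt{|i-j|}\big),\qquad
r_{kl}:=\E[\xi_k\xi_l]=\rho(k-l)+\rho(k+l-1),
\end{equation}
where $\rho(k)=\frac12(|k+1|^{1/2}+|k-1|^{1/2}-2|k|^{1/2})=O(|k|^{-3/2})$. In
particular,
\begin{equation}\label{rows}
2^{-1/2}\le r_{ll}\le1,\qquad \sup_l\sum_k|r_{kl}|<\infty,\qquad
\E(Y_i-Y_j)^2\le|i-j|^{1/2}.
\end{equation}
Since $\sum_l|r_{ll}-1|<\infty$, we have, with a deterministic remainder,
\begin{equation}\label{UF}
U_N=\frac2{\pi\theta}F_N+O(N^{-1/2}),\qquad
F_N:=\frac1{\sqrt N}\sum_{l=1}^N(\xi_l^4-3r_{ll}^2).
\end{equation}
The limit variance of $F_N$ is
\[
\sigma^2=\sigma_2^2+\sigma_4^2,\qquad
\sigma_2^2=72\sum_{k\in\mathbb Z}\rho(k)^2,\qquad
\sigma_4^2=24\sum_{k\in\mathbb Z}\rho(k)^4,
\]
and that of $U_N$ is $\sigma_\theta^2=4\sigma^2/(\pi\theta)^2$. The value
$384/(\pi\theta)^2$ given in \cite{CNT} is the contribution of $k=0$. The other
terms are needed because nearby increments remain correlated, by \eqref{cov}. We
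use no estimate from \cite{CNT}.

\subsection{Data with incomplete time stamps}

For a deterministic partition $\cP_N$ of $\{1,\dots,N\}$, we set
\[
\cS_N=\sigma\Big(\sum_{i\in J}\delta_{u(t_i,x)},\ J\in\cP_N\Big),\qquad
\kappa(\cP_N)=\sum_{J\in\cP_N}(1+\max J-\min J)^{1/4}.
\]
Every order statistic of the full sample is $\cS_N$-measurable, whatever the
partition. Replacing $u(t_i,x)$ by $Y_i$ does not change $\cS_N$.

\begin{definition}\label{def}
Let $(Z_N)$ be a sequence of real random variables under a probability
$\mathbb P$, and let $Z$ be a nondegenerate Gaussian variable. We say that $Z_N$ is
\begin{itemize}
\item[(i)] \emph{asymptotically independent of $\cS_N$}, with limit $Z$, if
\[
\E_{\mathbb P}\sup_t\big|\mathbb P(Z_N\le t\mid\cS_N)-\mathbb P(Z\le t)\big|\to0;
\]
\item[(ii)] \emph{recoverable from $\cS_N$} if $Z_N-T_N\to0$ in probability for
some $\cS_N$-measurable random variables $T_N$.
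\end{itemize}
\end{definition}

By P\'olya's theorem and extraction of subsequences, (i) is equivalent to the
convergence $\E_{\mathbb P}[h(Z_N)\mid\cS_N]\to\E h(Z)$ in $L^1(\mathbb P)$ for
every bounded Lipschitz $h$. Hence neither property is affected by adding to
$Z_N$ a term which tends to zero in probability. By \eqref{UF}, we may work with
$F_N$ in place of $U_N$.

\subsection{The Gaussian structure of the linear solution}

Let $\cH=L^2(0,\pi)$, with the orthonormal basis
$s_j(\lambda)=\sqrt{2/\pi}\sin(j\lambda)$, $j\ge1$, and let
\[
g(\lambda)=\sqrt{\pi/8}\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-3/2},
\qquad\text{so that}\quad c\lambda^{-3/2}\le g(\lambda)\le C\lambda^{-3/2}.
\]
The identity $\int_0^\infty(1-\cos k\lambda)\lambda^{-3/2}d\lambda=\sqrt{2\pi|k|}$
gives $\E[Y_iY_j]=\int_0^\pi s_is_jg$. In computations under $P$ we may
therefore take $Y_i=B(\sqrt g\,s_i)$, where $B$ is an isonormal process on $\cH$.
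The multiple integrals $I_q$ and the Malliavin operators refer to $B$.

For a bounded measurable $\phi:(0,\pi)\to\mathbb C$, put
\[
e_l[\phi](\lambda)=\sqrt{2/\pi}\,
\operatorname{Im}\big(\phi(\lambda)e^{\ii l\lambda}\big).
\]
Then $\xi_l=B(e_l)$, where $e_l=e_l[\phi_0]$ and
$\phi_0=(1-e^{-\ii\lambda})\sqrt g$ is bounded. We also write
$\beta_l=e_l[g^{-1/2}]=s_l/\sqrt g$. For a finitely supported real sequence $a$,
let $\widehat a(\lambda)=\sum_ka_ke^{\ii k\lambda}$, so that
$e_l[\widehat a\phi]=\sum_ka_ke_{l+k}[\phi]$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] For bounded $\phi_1,\dots,\phi_q$ and any $j\le q$,
\[
\Big\|\frac1{\sqrt N}\sum_{l=1}^Ne_l[\phi_1]\otimes\dots\otimes e_l[\phi_q]\Big\|
\le\sqrt2\,\|\phi_j\|_\infty\prod_{k\ne j}\|\phi_k\|_2.
\]
\item[(ii)] Let $\omega$ be $g^{-1/2}$ or $\phi_0$. For every bounded $\phi$ and
every $\eta>0$ there is a finitely supported real sequence $a$ with
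$\|\phi-\widehat a\omega\|_2\le\eta$ and
$\|\widehat a\omega\|_\infty\le\|\phi\|_\infty+1$.
\item[(iii)] If the real numbers $c_1,\dots,c_N$ are equal to $\gamma$ on an
integer interval $A$, then $\Var(\sum_lc_l\xi_l)\ge c\gamma^2|A|^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Parseval's identity gives
$\|\sum_lc_le_l[\phi]\|^2\le2\|\phi\|_\infty^2\sum_lc_l^2$ for real $c_l$. By
expanding in an orthonormal basis, we get
$\|\sum_le_l[\phi]\otimes w_l\|^2\le2\|\phi\|_\infty^2\sum_l\|w_l\|^2$ for vectors
$w_l$ of any real Hilbert space. It remains to use $\|e_l[\phi]\|\le\|\phi\|_2$.

(ii) Choose a continuous $\phi_1$ with compact support in $(0,\pi)$ such that
$|\phi_1|\le\|\phi\|_\infty$ and $\|\phi-\phi_1\|_2\le\eta/2$. Extend
$\phi_1/\omega$ to the circle by Hermitian symmetry. Its Fej\'er means have real
coefficients and converge uniformly.

(iii) We have $e_l=|\phi_0|\tilde s_l$, where the functions
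$\tilde s_l=\sqrt{2/\pi}\cos((l-\frac12)\lambda)$ are orthonormal. For
$h=|\phi_0|^{-1}\sum_{l\in A}\tilde s_l$,
\[
\Big\langle\sum_lc_le_l,h\Big\rangle=\gamma|A|,\qquad
\|h\|^2\le C\int_0^\pi\lambda^{-1/2}\min(|A|,\lambda^{-1})^2d\lambda\le C|A|^{3/2}.
\]
The Cauchy-Schwarz inequality concludes the proof.
\end{proof}

By \eqref{rows}, the matrix $(r_{kl})$ is bounded on $\ell^2$. Thus the Gaussian
Poincar\'e inequality gives
\begin{equation}\label{poin}
\Var\Phi(\xi_1,\dots,\xi_N)\le C\sum_l\E\big[(\partial_l\Phi)(\xi)^2\big].
\end{equation}
Suppose that $(\gamma_{kl})$ has bounded absolute row and column sums, and that
the $C^1$ functions $f_k,h_l$ and their derivatives are dominated by a fixed
polynomial. Then \eqref{poin} yields
\begin{equation}\label{conc}
\Var\Big(\frac1N\sum_{k,l\le N}\gamma_{kl}f_k(\xi_k)h_l(\xi_l)\Big)\le\frac CN.
\end{equation}

Finally, we extract an i.i.d.\ component from the observations. Let $B',B'',B'''$
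be independent isonormal processes on $\cH$, with $B=(B'+B'')/\sqrt2$. Put
$\tau^2=\frac12\inf g>0$ and
\[
\zeta_i=\sqrt2\,\tau B'(\beta_i)+B'''\big(\sqrt{1-2\tau^2/g}\;s_i\big).
\]
Then $\E[\zeta_i\zeta_j]=\delta_{ij}$ and $\E[\zeta_iY_j]=\tau\delta_{ij}$. Since
all the variables are jointly Gaussian, we obtain
\begin{equation}\label{split}
Y_i=X_i+\tau\zeta_i,\qquad
(\zeta_i)\text{ i.i.d.\ $N(0,1)$ and independent of }(X,B'').
\end{equation}
We have $X=\E[Y\mid X]$. Jensen's inequality, \eqref{rows} and Dudley's entropy
bound give, for every $J\subset\{1,\dots,N\}$,
\begin{equation}\label{osc}
\E\max_{i,j\in J}|X_i-X_j|\le\E\max_{i,j\in J}|Y_i-Y_j|
\le C(1+\max J-\min J)^{1/4}.
\end{equation}

\section{Asymptotic independence for the quartic variation}

We first treat the case $b\equiv0$, in which the observations are Gaussian, and
then we add the drift.

\subsection{The linear stochastic heat equation}

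\begin{theorem}\label{lin}
If $\kappa(\cP_N)=o(N)$, then under $P$ the sequence $U_N$ is asymptotically
independent of $\cS_N$, with limit $N(0,\sigma_\theta^2)$.
\end{theorem}

\begin{proof}
Since $\xi_l^4-3r_{ll}^2=I_4(e_l^{\otimes4})+6r_{ll}I_2(e_l^{\otimes2})$, we have
$F_N-F_{2,N}-F_{4,N}\to0$ in $L^2$, where
\[
F_{2,N}=\frac6{\sqrt N}\sum_{l=1}^NI_2(e_l^{\otimes2}),\qquad
F_{4,N}=\frac1{\sqrt N}\sum_{l=1}^NI_4(e_l^{\otimes4}).
\]
From \eqref{cov} and $\sum_{k,l\le N}|\rho(k+l-1)|=O(\sqrt N)$ we get
$\E F_{q,N}^2\to\sigma_q^2$. By \eqref{conc} and hypercontractivity,
\begin{equation}\label{gam}
\langle DF_{p,N},DF_{q,N}\rangle\to q\sigma_q^2\delta_{pq}
\quad\text{in every $L^r$, $r<\infty$, for }p,q\in\{2,4\}.
\end{equation}

Let $H_j(\cdot\,;s)$ be the monic Hermite polynomial of degree $j$ for the
variance $s$, so that $sH_j''-yH_j'=-jH_j$. Fix $(j,k)\ne(0,0)$, and put
$d=2j+4k$ and
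\[
R_N=H_j(F_{2,N};\sigma_2^2)\,H_k(F_{4,N};\sigma_4^2).
\]
The chain rule \eqref{chain} and \eqref{gam} show that $LR_N+dR_N\to0$ in $L^2$.
The eigenvalues of $L$ are integers, so $R_N$ differs by $o(1)$ in $L^2$ from its
projection on the $d$th chaos. By the product formula, this projection is the
Wick product $F_{2,N}^{\diamond j}\diamond F_{4,N}^{\diamond k}$. It has the form
$F_{q,N}\diamond I_{d-q}(h_N)$, with $q\in\{2,4\}$ and $\sup_N\|h_N\|<\infty$.
Proposition \ref{key} below gives $\E[R_N\mid\cS_N]\to0$ in $L^1$.

Therefore all the conditional moments of $(F_{2,N},F_{4,N})$ given $\cS_N$
converge in probability to those of $N(0,\sigma_2^2)\otimes N(0,\sigma_4^2)$.
Every subsequence has a further subsequence along which they all converge almost
surely. Along it, the conditional laws converge weakly almost surely, by the
method of moments. Thus $F_{2,N}+F_{4,N}$ is asymptotically independent of
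$\cS_N$ with limit $N(0,\sigma^2)$, and \eqref{UF} concludes the proof.
\end{proof}

The next proposition, used above, is the core of the argument.

\begin{prop}\label{key}
Assume that $\kappa(\cP_N)=o(N)$. Let $q\ge2$ and $p\ge0$, let $\phi$ be bounded,
and let $(h_N)$ be bounded in $\cH^{\otimes p}$. Set
$f_N=N^{-1/2}\sum_{l=1}^Ne_l[\phi]^{\otimes q}$. Then
\[
\E\big[I_q(f_N)\diamond I_p(h_N)\mid\cS_N\big]\to0\quad\text{in }L^1.
\]
\end{prop}

\begin{proof}
\emph{Step 1: removing the one-site terms.} Fix $\eta>0$ and choose $a$ by Lemma
\ref{basic}(ii) with $\omega=g^{-1/2}$. We replace the $q$ factors $e_l[\phi]$ by
$e_l[\widehat ag^{-1/2}]$, one at a time. Since $q\ge2$, we can apply Lemma
\ref{basic}(i) with the $L^2$ norm on the difference. So $f_N$ changes by at most
$C_0\eta$, where $C_0$ depends only on $q$ and $\|\phi\|_\infty$.

Let $\Sigma=\sum_ka_k^q$ and let $a'$ be the indicator of $\{1,\dots,\ell\}$. We
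have $|\widehat{a'}|^2/g\le C\min(\ell,\lambda^{-1})^2\lambda^{3/2}$. Hence
$\|\widehat{a'}g^{-1/2}\|_\infty\le C\ell^{1/4}$ and
$\|\widehat{a'}g^{-1/2}\|_2\le C$, with $C$ independent of $\ell$. By Lemma
\ref{basic}(i),
\[
\Big\|\frac\Sigma{\ell\sqrt N}\sum_{l=1}^Ne_l[\widehat{a'}g^{-1/2}]^{\otimes q}\Big\|
\le C|\Sigma|\,\ell^{-3/4}.
\]
We fix $\ell$ such that this is at most $\eta$, and we subtract this tensor. Let
$[-K,K]$ contain the supports of $a$ and $a'$. Discarding the terms with $l\le K$
or $l>N-K$ costs $O(N^{-1/2})$. We are left with
\begin{equation}\label{loc}
\frac1{\sqrt N}\sum_{l=K+1}^{N-K}\ \sum_{|k_1|,\dots,|k_q|\le K}
\alpha(k_1,\dots,k_q)\,\beta_{l+k_1}\otimes\dots\otimes\beta_{l+k_q},
\qquad\alpha=a^{\otimes q}-\frac\Sigma\ell(a')^{\otimes q}.
\end{equation}
By construction, $\sum_k\alpha(k,\dots,k)=0$. The total coefficient of
$\beta_i^{\otimes q}$ in \eqref{loc} therefore vanishes for $2K<i\le N-2K$. At a
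further cost $O(N^{-1/2})$, we may redefine $\alpha(k,\dots,k)=0$ for all $k$.
Let $f_N'$ be the tensor \eqref{loc} with this new $\alpha$. Then
$\limsup_N\|f_N-f_N'\|\le(C_0+1)\eta$. By \eqref{wick}, and since $\eta$ is
arbitrary, it suffices to prove the proposition for $f_N'$.

\emph{Step 2: passing to the i.i.d.\ component.} Let $\Psi_N$ be obtained from
$f_N'$ by replacing each tensor $\beta_{i_1}\otimes\dots\otimes\beta_{i_q}$ with
the Wick product $\zeta_{i_1}\diamond\dots\diamond\zeta_{i_q}$. Let $I_p''$ be the
multiple integral with respect to $B''$. Since $\zeta$ and $B''$ are independent,
the ordinary product $\Psi_NI_p''(h_N)$ is also a Wick product. Moreover,
$\E[\zeta_i\mid B]=\tau B(\beta_i)$ and $\E[B''(h)\mid B]=B(h)/\sqrt2$. So
\eqref{proj} gives
\[
\E\big[\Psi_NI_p''(h_N)\mid B\big]=\tau^q2^{-p/2}\,I_q(f_N')\diamond I_p(h_N).
\]
Divide each class of $\cP_N$ into \emph{groups} according to the value of
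$\lfloor X_i/\tau\rfloor$. Let $M$ be the total number of nonempty groups. By
\eqref{osc}, $\E M\le C\kappa(\cP_N)$. Let $\cG$ be generated by $X$, $B''$ and
the unordered samples of $Y$ in all the groups. Since $\cS_N$ is contained both in
$\sigma(B)$ and in $\cG$,
\begin{equation}\label{red}
\E\big|\E[I_q(f_N')\diamond I_p(h_N)\mid\cS_N]\big|
\le C\,\E\big|I_p''(h_N)\,\E[\Psi_N\mid\cG]\big|
\le C\big\|\E[\Psi_N\mid\cG]\big\|_{L^2}.
\end{equation}

\emph{Step 3: shuffling.} We condition on $(X,B'')$ and write $\E_*$ for the
conditional expectation. The groups are now fixed, and the $\zeta_i$ are still
i.i.d.\ by \eqref{split}. Because $\alpha$ vanishes on the diagonal, $\Psi_N$ is a
fixed finite linear combination of sums
\[
\frac1{\sqrt N}\sum_{l=K+1}^{N-K}\Phi_l,\qquad
\Phi_l=\prod_{k\in A}H_{j_k}(\zeta_{l+k};1),
\]
where $A\subset\{-K,\dots,K\}$, $r:=|A|\ge2$, and all $j_k\ge1$. Let $n_i$ be the
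size of the group of $i$, and let $\nu_l=\min_{k\in A}n_{l+k}$.

The variable $\widetilde\Phi_l=\E[\Phi_l\mid\cG]$ is a product of independent
centered factors, one for each group that meets $l+A$. Each factor is a function
of the unordered sample of its group. Lemma \ref{blanket} below, applied in each
group after a scaling and a translation, gives
\[
\E_*\widetilde\Phi_l^2\le C\prod_{k\in A}n_{l+k}^{-1}\le C\nu_l^{-2}.
\]
Also, $\E_*[\widetilde\Phi_l\widetilde\Phi_{l'}]=0$ unless $l+A$ and $l'+A$ meet
exactly the same groups. In that case $\nu_{l'}=\nu_l$. For a given $l$ there are
at most $r\nu_l$ such $l'$, since $l'+A$ must meet a specified group of size
$\nu_l$. Hence
\[
\E_*\Big(\sum_l\widetilde\Phi_l\Big)^2\le C\sum_l\frac1{\nu_l}
\le Cr\sum_{i=1}^N\frac1{n_i}=CrM.
\]
The right-hand side of \eqref{red} is thus at most $C(\kappa(\cP_N)/N)^{1/2}$,
which tends to zero.
\end{proof}

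\begin{lemma}\label{blanket}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ $N(0,1)$, let $x_1,\dots,x_n\in[0,1]$ and
let $S=\sum_i\delta_{x_i+\zeta_i}$. Let $1\le r\le n$ and let $h_1,\dots,h_r$ be
polynomials with $\E h_k(\zeta_k)=0$. Then
\[
\E\Big[\Big(\E\Big[\prod_{k=1}^rh_k(\zeta_k)\Bigm|S\Big]\Big)^2\Big]\le Cn^{-r},
\]
where $C$ depends only on $h_1,\dots,h_r$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. Write
$\min(\varphi(y),\varphi(y-1))=p\mu(y)$, where $p\in(0,1)$ and $\mu$ is a
probability density. Then $\varphi(\cdot-x_i)\ge p\mu$ for all $i$. As in
\cite{BBGN}, we generate each point $x_i+\zeta_i$ with $i>r$ by tossing a coin.
With probability $p$ the point is drawn from $\mu$, and otherwise from the
residual density.

Reveal the coins and the points drawn from the residual densities. This can only
increase the quantity to be estimated. There remains an unordered sample of $\nu$
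points, with $\nu-r\sim\mathrm{Bin}(n-r,p)$. It consists of the first $r$ points
and of $\nu-r$ independent points of law $\mu$. Put
\[
w_k(y)=\frac{\varphi(y-x_k)}{\mu(y)},\qquad\widetilde w_k(y)=h_k(y-x_k)w_k(y),
\qquad\Xi[w]=\frac{(\nu-r)!}{\nu!}\sum_\iota\prod_{k=1}^rw_k(y_{\iota(k)}),
\]
where $\iota$ runs over the injections of $\{1,\dots,r\}$ into $\{1,\dots,\nu\}$.
Listed in uniformly random order, the remaining sample has the density
$\Xi[w]\ge p^r$ with respect to $\mu^{\otimes\nu}$. Testing against symmetric
functions shows that the conditional expectation of $\prod_kh_k(\zeta_k)$ is
$\Xi[\widetilde w]/\Xi[w]$.

Since $w_k(y)\le Ce^{|y|}$, the functions $\widetilde w_k$ are bounded in
$L^2(\mu)$ uniformly in $x_k$. They are centered under $\mu$, so injections with
different ranges give orthogonal terms. Given the revealed variables, the second
moment is therefore
\[
\int\frac{\Xi[\widetilde w]^2}{\Xi[w]}\,d\mu^{\otimes\nu}
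\le p^{-r}\binom\nu r^{-1}\prod_{k=1}^r\|\widetilde w_k\|_{L^2(\mu)}^2.
\]
Finally, the identity $\binom{n-r}j/\binom{j+r}r=\binom n{j+r}/\binom nr$ gives
$\E\binom\nu r^{-1}\le p^{-r}\binom nr^{-1}\le(r/p)^rn^{-r}$.
\end{proof}

\subsection{The semilinear stochastic heat equation}

\begin{theorem}\label{semi}
Let $b$ be globally Lipschitz. If $\kappa(\cP_N)=o(N)$, then under $Q$ the sequence
$U_N$ is asymptotically independent of $\cS_N$, with limit
$N(0,\sigma_\theta^2)$. This applies to every sequence of partitions with
$o(N^{3/4})$ classes, and in particular to the whole unordered sample.
\end{theorem}

\begin{proof}
By Lemma \ref{ac} below, $Q$ has a density $\Lambda$ with respect to $P$. Fix
$\eps>0$. Smooth cylindrical functions are dense in $L^1(P)$, and the paths are
continuous and start at $0$. So there are $a_1,\dots,a_k\in(0,1]$ and
$\Phi\in C_b^1(\R^k)$ such that
\begin{equation}\label{cyl}
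\Lambda_N=\Phi\big(u(t_{\lceil Na_1\rceil},x),\dots,u(t_{\lceil Na_k\rceil},x)\big)
\quad\text{satisfies}\quad\limsup_N\E|\Lambda-\Lambda_N|\le\eps.
\end{equation}
Refine $\cP_N$ by making each $\lceil Na_j\rceil$ a singleton. This increases
$\kappa$ by at most $k$, and $\Lambda_N$ is measurable for the corresponding
$\sigma$-field $\cS_N'\supset\cS_N$.

Let $h$ be bounded, Lipschitz and centered under $N(0,\sigma_\theta^2)$. For every
$\cS_N$-measurable $T$ with $|T|\le1$,
\[
\big|\E_Q[h(U_N)T]\big|\le\|\Phi\|_\infty\,\E\big|\E[h(U_N)\mid\cS_N']\big|
+\|h\|_\infty\,\E|\Lambda-\Lambda_N|.
\]
The first term tends to zero by Theorem \ref{lin}. We take the supremum over $T$,
let $N\to\infty$ and then $\eps\to0$. For the last assertion, a partition with $m$
classes satisfies $\kappa(\cP_N)\le mN^{1/4}$.
\end{proof}

The following fact comes from a standard localization of Girsanov's theorem
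(compare \cite{MT}).

\begin{lemma}\label{ac}
The law $Q$ is absolutely continuous with respect to $P$.
\end{lemma}

\begin{proof}
Since $\int|\partial_yG(\theta t,y)|dy\le Ct^{-1/2}$, the fields $v$ and
$\partial_yv$ have bounded second moments on $[0,1]\times\R$. Take
$\chi\in C_c^\infty(\R)$ with $\chi(x)=1$. Then $\chi v$ solves the heat equation
in the weak sense, with zero initial value and with the adapted source
\[
h=\chi\,b(u)-\theta\chi'\partial_yv-\tfrac\theta2\chi''v,
\qquad\int_0^1\!\!\int_\R h^2<\infty\quad\text{a.s.}
\]
By Duhamel's formula,
$u(t,x)=u_0(t,x)+\int_0^t\int_\R G(\theta(t-s),x-z)h(s,z)\,dz\,ds$. Replace $h$ by
$0$ after the time at which $\int_0^t\int h^2$ reaches $n$. By Girsanov's theorem,
the resulting process has a law equivalent to $P$. It coincides with $u(\cdot,x)$
on $[0,1]$ with a probability which tends to $1$ as $n\to\infty$.
\end{proof}

In particular, tightness and convergence in probability pass from $P$ to $Q$.

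\begin{remark}
\begin{itemize}
\item[(i)] Let $J_N$ be a deterministic set of $o(N)$ indices. Theorem \ref{semi}
applies to the partition made of the singletons of $J_N$ and of the complement of
$J_N$. So one may reveal the subsample considered in \cite{CNT} with its time
stamps, together with all the other values without theirs.
\item[(ii)] The Kolmogorov distance in Definition \ref{def} cannot be replaced by
the total variation distance, because $U_N$ takes at most $N!$ values given $\cS_N$.
\end{itemize}
\end{remark}

\section{Sharp thresholds for the quartic variation}

Throughout this section $b$ is globally Lipschitz. We shall use the random element
\[
\mathbf v_N=D(-L)^{-1}F_N=\frac1{\sqrt N}\sum_{l=1}^N(\xi_l^3+3r_{ll}\xi_l)\,e_l.
\]
For a $C^1$ function $T$ of the observations with polynomially bounded
derivatives, and for $h\in\cH$,
\begin{equation}\label{dual}
\E[TF_N]=\E\langle DT,\mathbf v_N\rangle,\qquad
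\|\langle\mathbf v_N,h\rangle\|_{L^2}\le CN^{-1/2}\|h\|.
\end{equation}
The identity is the duality formula. The inequality follows from \eqref{poin},
since $\langle\mathbf v_N,h\rangle$ is centered and
$\sum_l\langle e_l,h\rangle^2\le C\|h\|^2$.

\subsection{Time stamps known modulo $m$}

\begin{theorem}\label{mod}
Let $\cP_N$ consist of the residue classes modulo $m=m(N)$, where $1\le m\le N$.
Then, under $Q$,
\begin{itemize}
\item[(i)] $U_N$ is asymptotically independent of $\cS_N$ if and only if
$m/N^{3/4}\to0$;
\item[(ii)] $U_N$ is recoverable from $\cS_N$ if and only if $m/N^{3/4}\to\infty$.
\end{itemize}
\end{theorem}

We introduce the statistics used in the proof. Let $\mathcal K$ be the space of
the functions $\psi(y)=\int e^{\ii\lambda y}\check\psi(\lambda)d\lambda$, where
$\check\psi$ is real, even, smooth and compactly supported in $\R\setminus\{0\}$.
For $\psi\in\mathcal K$, put
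\begin{equation}\label{pair}
T_N(\psi)=\sum_{\substack{1\le i,j\le N\\ j\equiv i+1\ (\mathrm{mod}\ m)}}
\psi(Y_j-Y_i).
\end{equation}
This sum runs over all the pairs of values taken from two consecutive classes, so
it is $\cS_N$-measurable. A pair $(i,j)$ in \eqref{pair} is called \emph{far} if
$|j-i|>N^{1/8}$, and \emph{near} otherwise. We split accordingly
\[
\bar T_N:=N^{-1/2}\big(T_N(\psi)-\E T_N(\psi)\big)
=\bar T_N^{\rm near}+\bar T_N^{\rm far},
\]
both terms being centered.

\begin{proof}[Proof of Theorem \ref{mod}]
The sufficiency in (i) is Theorem \ref{semi}. The necessity in (ii) is
Proposition \ref{norec} below. For the two other implications we may assume,
along a subsequence, that $m\ge\eps N^{3/4}$ for some $\eps>0$. For large $N$, the
near pairs are then exactly the pairs $(l-1,l)$, $2\le l\le N$.

The derivatives of the functions of $\mathcal K$ are dense among the odd functions
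of $L^2(\varphi(y)dy)$. Indeed, if an odd $h$ is orthogonal to all of them, then
the Fourier transform of $h\varphi$ is odd and continuous and vanishes off the
origin, so $h=0$. Given $\eta>0$, choose $\psi\in\mathcal K$ with
$\int(\psi'(y)-4y^3)^2\varphi(y)dy\le\eta^2$. By \eqref{rows}, the density of
$\xi_l$ is at most $2^{1/4}\varphi$. So \eqref{poin} and Lemma \ref{far} below give
\begin{equation}\label{approx}
\|\bar T_N^{\rm near}-F_N\|_{L^2}\le C_0\eta+o(1),\qquad
\|\bar T_N^{\rm far}\|_{L^2}^2\le C_\psi\frac{N^{3/4}}m,
\end{equation}
where $C_0$ does not depend on $\psi$.

If $m/N^{3/4}\to\infty$, it follows that
$\limsup_N\|F_N-\E[F_N\mid\cS_N]\|_{L^2}\le C_0\eta$ for every $\eta$. Thus $F_N$
is recoverable under $P$, and hence under $Q$. This proves the sufficiency in (ii).

For the necessity in (i), fix $\eta$ with $C_0\eta\le\sigma/2$. By \eqref{approx},
$\bar T_N$ is bounded in $L^2$. We have
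\[
\langle D\bar T_N^{\rm far},\mathbf v_N\rangle=\frac1{\sqrt N}
\sum_{(i,j)\text{ far}}\psi'(Y_j-Y_i)\,\langle D(Y_j-Y_i),\mathbf v_N\rangle.
\]
By \eqref{rows} and \eqref{dual}, the last factor is a cubic polynomial in $\xi$
whose $L^2$ norm is at most $CN^{-1/4}$. Lemma \ref{far} gives
$\E\langle D\bar T_N^{\rm far},\mathbf v_N\rangle^2\le CN^{1/4}/m\to0$. In
particular $\E[\bar T_N^{\rm far}F_N]\to0$, and so
$\liminf\E[\bar T_NF_N]\ge\sigma^2/2$. Finally,
$\Var\langle D\bar T_N^{\rm near},\mathbf v_N\rangle\to0$ by \eqref{conc}. Lemma
\ref{dep} below shows that the asymptotic independence fails.
\end{proof}

We now prove the three results used above.

\begin{lemma}\label{far}
Let $\psi\in\mathcal K$ and let $\chi$ be $\psi$ or $\psi'$. For each far pair, let
$R_{ij}$ be a polynomial in $\xi$ of degree at most $3$ with
$\|R_{ij}\|_{L^2}\le1$. Then, for all $1\le m\le N$,
\[
\E\Big(\sum_{(i,j)\text{ far}}\chi(Y_j-Y_i)R_{ij}\Big)^2\le C_\psi\frac{N^{7/4}}m.
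\]
\end{lemma}

\begin{proof}
We have $Y_j-Y_i=\pm\xi(A)$, where $A$ is an integer interval with $|A|=|j-i|$ and
$\xi(A)=\sum_{l\in A}\xi_l$. Each interval comes from at most two pairs. Take two
such intervals $A,A'$, and $\lambda,\lambda'$ in the support of $\check\psi$. In
the sum $\lambda\xi(A)+\lambda'\xi(A')$, the coefficient of $\xi_l$ is
$\lambda+\lambda'$ on $A\cap A'$. The symmetric difference $A\triangle A'$ is a
union of at most two intervals, on each of which the coefficient is constantly
$\lambda$ or constantly $\lambda'$. Now $|\lambda|$ and $|\lambda'|$ are bounded
above and away from zero, and $|A|\le|A\cap A'|+|A\triangle A'|$. So Lemma
\ref{basic}(iii) gives
\[
\Var\big(\lambda\xi(A)+\lambda'\xi(A')\big)
\ge c\big(|A\triangle A'|^{1/2}+(\lambda+\lambda')^2|A|^{1/2}\big).
\]
By hypercontractivity, $\|R_{ij}R_{i'j'}\|_{L^2}\le C$. We insert the Fourier
representation of $\chi$, apply \eqref{expo} and integrate over
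$(\lambda,\lambda')$. This yields
\[
\big|\E\big[\chi(Y_j-Y_i)\chi(Y_{j'}-Y_{i'})R_{ij}R_{i'j'}\big]\big|
\le C|A|^{-1/4}\exp\big(-c|A\triangle A'|^{1/2}\big).
\]
At most $4d+1$ intervals $A'$ meet $A$ and satisfy $|A\triangle A'|=d$. At most
$N^2$ intervals are disjoint from $A$, and for them $|A\triangle A'|>N^{1/8}$. The
sum over $A'$ is therefore at most $C|A|^{-1/4}$. The possible lengths are of the
form $|A|=km\pm1\ge km/2$, with $1\le k\le N/m$, and each length occurs for at
most $N$ intervals. The total is at most
$CN\sum_{k\le N/m}(km)^{-1/4}\le CN^{7/4}/m$.
\end{proof}

The next lemma holds for arbitrary partitions. Its proof uses the Stein
characterization of independence from \cite{Pi} and \cite{Tu}.

\begin{lemma}\label{dep}
Let $T_N$ be $\cS_N$-measurable $C^1$ functions of the observations, with
polynomially bounded derivatives. Assume that, along a subsequence, $T_N$ is
bounded in $L^2(P)$, $\Var\langle DT_N,\mathbf v_N\rangle\to0$ and
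$\liminf\E[T_NF_N]>0$. Then $U_N$ is not asymptotically independent of $\cS_N$
under $Q$.
\end{lemma}

\begin{proof}
Along a further subsequence, $\E[T_NF_N]\to\gamma>0$. Put
$R_N=T_N-\gamma F_N/\sigma^2$ and let $\Lambda_N$ be as in \eqref{cyl}. By
\eqref{conc}, \eqref{dual} and the assumptions, we have in $L^2$
\[
\langle DF_N,\mathbf v_N\rangle\to\sigma^2,\qquad
\langle DR_N,\mathbf v_N\rangle\to0,\qquad
\langle D\Lambda_N,\mathbf v_N\rangle\to0.
\]
For the last limit we used that $\|Du_0(t_i,x)\|\le C$. Fix $t$ and let
$z_N(s)=\E[e^{\ii sF_N+\ii tR_N}\Lambda_N]$. By \eqref{dual},
$z_N'(s)=-s\sigma^2z_N(s)+o(1)$, locally uniformly in $s$. We solve this equation
and let $\eps\to0$ in \eqref{cyl}. For all $s,t$ we obtain
\[
\E_Q\,e^{\ii sF_N+\ii tR_N}=e^{-s^2\sigma^2/2}\,\E_Q\,e^{\ii tR_N}+o(1).
\]
In particular, the limit law of $F_N$ is $N(0,\sigma^2)$. The choices
$s=1+t\gamma/\sigma^2$ and $s=t\gamma/\sigma^2$ give
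\[
\E_Q\big[(e^{\ii F_N}-e^{-\sigma^2/2})e^{\ii tT_N}\big]
=e^{-\sigma^2/2-t^2\gamma^2/(2\sigma^2)}(e^{-t\gamma}-1)\,\E_Q\,e^{\ii tR_N}+o(1).
\]
The sequence $R_N$ is tight under $Q$, so $|\E_Qe^{\ii tR_N}|\ge1/2$ for some
fixed small $t>0$. Asymptotic independence would force the left-hand side to tend
to zero, which is a contradiction.
\end{proof}

\begin{prop}\label{norec}
Let $\cP_N$ be any partition with $m$ classes. If $m=O(N^{3/4})$ along a
subsequence, then $U_N$ is not recoverable from $\cS_N$ under $Q$.
\end{prop}

\begin{proof}
We work along the subsequence, first under $P$, and we use \eqref{split}. Consider
the $\lfloor N/3\rfloor$ indices $i\equiv2\pmod 3$ with $i<N$. The triples
$\{i-1,i,i+1\}$ are disjoint. Group these indices according to their class and to
$\lfloor X_i/w\rfloor$, where $w>0$. By \eqref{osc}, the expected number of groups
is at most $m(2+CN^{1/4}/w)$.

Fix $\eps>0$, and choose $w$ so large that, for large $N$, there are at most
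$N/12$ groups with probability at least $1-\eps$. On this event we can select, as
a function of $X$, at least $N/10$ disjoint pairs $(i,j)$, each contained in one
group. Let $\cG\supset\cS_N$ be generated by $X$, by the unordered pairs
$\{Y_i,Y_j\}$ and by all the other $Y_k$.

Given $\cG$, the orders within the selected pairs are independent. The two orders
of a pair have the probability ratio $\exp(\pm(X_i-X_j)(Y_i-Y_j)/\tau^2)$. Put
$f_i(y)=(y-Y_{i-1})^4+(Y_{i+1}-y)^4$. Up to a $\cG$-measurable term,
$\sqrt NF_N$ is the sum over the selected pairs of $f_i(Y_i)+f_j(Y_j)$. Given
$\cG$, this summand has two possible values, whose distance is the absolute value
of
\[
\Delta_{ij}=f_i(Y_i)+f_j(Y_j)-f_i(Y_j)-f_j(Y_i).
\]
Call the pair \emph{good} if $1\le|Y_i-Y_j|\le2$ and $|\Delta_{ij}|\ge1$. This is
a $\cG$-measurable event.

Given $X$, the pairs are good independently, each with a probability at least
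$c(w)>0$. Indeed, the first condition has a probability bounded below because
$|X_i-X_j|\le w$. When it holds, $\Delta_{ij}$ is a cubic polynomial in $Y_{i-1}$
whose leading coefficient has modulus at least $4$. So $|\Delta_{ij}|<1$ confines
$Y_{i-1}$ to a set of Lebesgue measure at most $6$, and the conditional
probability of this is at most $\mathbb P(|\tau\zeta_1|\le3)<1$.

Hence there are at least $cN$ good pairs with probability at least $1-\eps-o(1)$.
For a good pair, the probability ratio lies between $e^{-2w/\tau^2}$ and
$e^{2w/\tau^2}$. The Kolmogorov-Rogozin inequality \eqref{kr}, applied
conditionally on $\cG$, shows that for all $\cS_N$-measurable $T_N$ and all $h>0$,
\[
\limsup_NP(|F_N-T_N|\le h)\le\eps+C_\eps h.
\]
By Lemma \ref{ac}, we can choose $\eps$ such that $P(A)\le3\eps$ implies
$Q(A)\le1/2$. With $h=\eps/C_\eps$, we get $Q(|F_N-T_N|\le h)\le1/2$ for all large
$N$ in the subsequence.
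\end{proof}

\subsection{Time stamps known up to an interval}

\begin{theorem}\label{int}
Let $\cP_N$ consist of $m=m(N)$ integer intervals, of arbitrary lengths. Under $Q$,
the sequence $U_N$ is asymptotically independent of $\cS_N$ if and only if
$m/N\to0$.
\end{theorem}

\begin{proof}
H\"older's inequality gives $\kappa(\cP_N)\le m^{3/4}N^{1/4}$, so the sufficiency
follows from Theorem \ref{semi}.

Suppose that $m\ge\eps N$ along a subsequence. Pair the first interval with the
second, the third with the fourth, and so on. For large $N$, at least $cN$ of
these pairs have a total length at most $K=6/\eps$. For the $j$th such pair, let
$\Delta_j$ be the mean of $Y$ over the later interval minus its mean over the
earlier one. This variable is $\cS_N$-measurable. We have
$\Delta_j=\sum_lc_{jl}\xi_l$, where $0\le c_{jl}\le1$ and $c_{jl}=0$ outside the
two intervals. By \eqref{split},
\[
\frac{\tau^2}K\le\Var\Delta_j=\sum_lc_{jl}\Cov(\Delta_j,\xi_l)
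\le\Big(K\sum_{l=1}^N\Cov(\Delta_j,\xi_l)^2\Big)^{1/2}.
\]
Let $T_N=N^{-1/2}\sum_j(\Delta_j^2-\E\Delta_j^2)$. It is bounded in $L^2$ by
\eqref{poin}, and
\[
\E[T_NF_N]=\frac{12}N\sum_j\sum_{l=1}^Nr_{ll}\Cov(\Delta_j,\xi_l)^2\ge c.
\]
Moreover, $\Var\langle DT_N,\mathbf v_N\rangle\to0$ by \eqref{conc}, applied with
$\gamma_{kl}=2\sum_jc_{jk}\Cov(\Delta_j,\xi_l)$. Lemma \ref{dep} concludes the
proof.
\end{proof}

\section{The viscosity parameter: asymptotic independence and estimation}

\subsection{Asymptotic independence for the estimator}

\begin{coro}
Let $b$ be globally Lipschitz. Theorems \ref{semi}, \ref{mod} and \ref{int} remain
true when $U_N$ is replaced by $\sqrt N(\widehat\theta_N-\theta)$. The limit law is
then $N(0,\theta^2\sigma^2/9)$.
\end{coro}

\begin{proof}
By Theorem \ref{semi}, $U_N$ is tight under $Q$, so $V_N\to6/(\pi\theta)$ in
probability. Hence $\sqrt N(\widehat\theta_N-\theta)=-\theta U_N/V_N$ differs from
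$-\pi\theta^2U_N/6$ by a term which tends to zero in probability.
\end{proof}

\subsection{Estimation from data with incomplete time stamps}

The unordered sample says asymptotically nothing about the error of
$\widehat\theta_N$, but it does identify $\theta$. The loss appears in the rate.
Below, $P_\vartheta$ is the law $P$ for the viscosity $\vartheta$.

\begin{theorem}\label{est}
\begin{itemize}
\item[(i)] Let $\cP_N$ consist of the residue classes modulo $m$, $1\le m\le N$.
There are $\cS_N$-measurable estimators $\widetilde\theta_N$, which depend neither
on $\theta$ nor on $b$, such that
\[
\min(N,mN^{1/4})^{1/2}\,(\widetilde\theta_N-\theta)
\]
is tight for every $\theta>0$ and every Lipschitz $b$. For $b\equiv0$, the
tightness is uniform for $\theta$ in compact subsets of $(0,\infty)$.
\item[(ii)] Let $b\equiv0$ and $\kappa(\cP_N)=o(N)$. For all $\theta,h>0$ and all
$\cS_N$-measurable estimators $\theta_N^*$,
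\[
\liminf_N\ \max_{\vartheta\in\{\theta,\,\theta+3h/\sqrt N\}}
P_\vartheta\big(\sqrt N|\theta_N^*-\vartheta|>h\big)\ge\frac12.
\]
\end{itemize}
In particular, for the linear equation with indices known modulo $m$, a locally
uniformly $\sqrt N$-consistent estimator exists if and only if
$\liminf m/N^{3/4}>0$.
\end{theorem}

\begin{proof}
(i) We first bound the variance of \eqref{pair} for all $m$. If $m>N^{1/8}+1$, each
$\xi_l$ enters at most one near pair. Otherwise it enters at most $CN^{1/4}$ near
pairs. By \eqref{poin}, the variance of the sum over the near pairs is at most $CN$
in the first case, and at most $CN^{3/2}\le CN^{7/4}/m$ in the second. With Lemma
\ref{far}, we get
\begin{equation}\label{varT}
\Var T_N(\psi)\le C_\psi\big(N+N^{7/4}/m\big).
\end{equation}
The constant depends only on $\|\check\psi\|_\infty$ and on a compact subset of
$\R\setminus\{0\}$ containing the support of $\check\psi$.

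Fix a nonzero $\psi\in\mathcal K$ with $\check\psi\ge0$, and consider the statistic
\[
\mathcal T_N=\frac1N\sum_{\substack{1\le i,j\le N\\ j\equiv i+1\ (\mathrm{mod}\ m)}}
\psi\big(N^{1/4}(u(t_j,x)-u(t_i,x))\big)
=\frac1NT_N\big(\psi(c_\theta\,\cdot)\big),\qquad
c_\theta=\Big(\frac2{\pi\theta}\Big)^{1/4}.
\]
Let $\mu_N(\theta)$ be its mean under $P_\theta$. Each summand has the mean
\[
\int\check\psi(\lambda)\exp\big(-\tfrac12\lambda^2c_\theta^2\,\E(Y_j-Y_i)^2\big)\,d\lambda,
\]
which is nondecreasing in $\theta$. The $N-1$ summands with $j=i+1$ show that
$\mu_N'\ge c$ on every compact set, for $N\ge2$. Put
$\widetilde\theta_N=\mu_N^{-1}(\mathcal T_N)$ when this is defined, and
$\widetilde\theta_N=1$ otherwise. The claim for $b\equiv0$ follows from
\eqref{varT} and Chebyshev's inequality. Lemma \ref{ac} gives the general case.

(ii) Under $P_\vartheta$, the covariance matrix of the observations is proportional
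to $\vartheta^{-1/2}$. The score of the ordered sample is therefore
$-I_2(\Pi_N)/(4\vartheta)$. Here $\Pi_N$ is the orthogonal projection on the span
of $e_1,\dots,e_N$, viewed as an element of $\cH^{\otimes2}$. The tensor
$\Pi_N'=\sum_{l\le N}s_l^{\otimes2}$ is also a projection of rank $N$, so
\[
\|\Pi_N-\Pi_N'\|^2=2\sum_{l=1}^N\|s_l-\Pi_Ns_l\|^2.
\]
We have $s_l=e_l[1]$. By Lemma \ref{basic}(ii), there is a sequence $a$, supported
in some $[-K,K]$, with $\|1-\widehat a\phi_0\|_2\le\eta$. For $K<l\le N-K$, the
vector $e_l[\widehat a\phi_0]$ lies in the range of $\Pi_N$, so
$\|s_l-\Pi_Ns_l\|\le\eta$. Hence $\|\Pi_N-\Pi_N'\|=o(\sqrt N)$. Proposition
\ref{key}, with $q=2$, $p=0$ and $\phi=1$, now gives
\[
\eps_N:=N^{-1/2}\,\E\big|\E[I_2(\Pi_N)\mid\cS_N]\big|\to0.
\]
The number $\eps_N$ does not depend on $\vartheta$, because $\cS_N$ is invariant
under a rescaling of the data. For every $A\in\cS_N$ we obtain
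$|\partial_\vartheta P_\vartheta(A)|\le\eps_N\sqrt N/(4\vartheta)$. So the total
variation distance on $\cS_N$ between the two laws in the statement tends to zero.
The two events $\{\sqrt N|\theta_N^*-\vartheta|\le h\}$ are disjoint, and (ii)
follows.

The last assertion follows from (i), and from (ii) applied along a subsequence on
which $m/N^{3/4}\to0$.
\end{proof}

\begin{remark}
For $m=1$, Theorem \ref{est}(i) estimates the viscosity at the rate $N^{-1/8}$
without any time stamp. We do not prove that the rate $(mN^{1/4})^{-1/2}$ is
optimal when $m=o(N^{3/4})$. We also do not give a rate in \eqref{intro}, or the
limit of the conditional law when $m$ is of the exact order $N^{3/4}$.
\end{remark}

\section{Appendix: Tools from Malliavin calculus and probability}

We refer to \cite{NP} and \cite{Ja} for the facts on Gaussian spaces. The multiple
integral $I_q(f)$ depends only on the symmetrization of $f$, and
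$\E I_q(f)^2\le q!\|f\|^2$. The Wick product is the component of highest order in
the product formula:
\begin{equation}\label{wick}
I_q(f)\diamond I_p(h)=I_{p+q}(f\otimes h),\qquad
\|I_q(f)\diamond I_p(h)\|_{L^2}\le\sqrt{(p+q)!}\,\|f\|\,\|h\|.
\end{equation}
It coincides with the ordinary product when the two factors are built on
independent Gaussian families. For $\zeta\sim N(0,1)$, we have
$\zeta^{\diamond j}=H_j(\zeta;1)$. If $Z_1,\dots,Z_q$ and $B$ are jointly Gaussian
and centered, then (see \cite[Chapter 4]{Ja})
\begin{equation}\label{proj}
\E[Z_1\diamond\dots\diamond Z_q\mid B]=\E[Z_1\mid B]\diamond\dots\diamond\E[Z_q\mid B].
\end{equation}
By hypercontractivity, all the $L^r$ norms, $1\le r<\infty$, are equivalent on a
fixed finite sum of chaoses.

The Ornstein-Uhlenbeck generator $L$ acts as $-q$ on the $q$th chaos. For a centered
polynomial functional $F$ and $T\in\mathbb D^{1,2}$, the duality formula reads
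$\E[TF]=\E\langle DT,D(-L)^{-1}F\rangle$. For a polynomial $\Phi$ and polynomial
functionals $F=(F_1,\dots,F_n)$,
\begin{equation}\label{chain}
L\Phi(F)=\sum_j\partial_j\Phi(F)\,LF_j
+\sum_{j,k}\partial_{jk}\Phi(F)\,\langle DF_j,DF_k\rangle.
\end{equation}
We have $e^{\ii B(h)}=e^{-\|h\|^2/2}\sum_q\ii^qI_q(h^{\otimes q})/q!$. So, for $R$
in the sum of the chaoses of order at most $6$,
\begin{equation}\label{expo}
\big|\E[e^{\ii B(h)}R]\big|\le\|R\|_{L^2}\,e^{-\|h\|^2/2}
\Big(\sum_{q\le6}\frac{\|h\|^{2q}}{q!}\Big)^{1/2}\le C\|R\|_{L^2}\,e^{-\|h\|^2/4}.
\end{equation}

Finally, let $\mathcal C(Z)=\sup_a\mathbb P(a\le Z\le a+\frac12)$. For independent
$Z_1,\dots,Z_n$, the Kolmogorov-Rogozin inequality (see \cite[Chapter III]{Pe})
states that, with an absolute constant $C$,
\begin{equation}\label{kr}
\mathcal C(Z_1+\dots+Z_n)\le C\Big(\sum_{k=1}^n\big(1-\mathcal C(Z_k)\big)\Big)^{-1/2}.
\end{equation}

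\end{document}
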